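# A Sharp Noise Threshold for Positive and Unlabeled Learning with Successively Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Positive and Unlabeled learning with Augmented Classes (PUAC), each of three datasets contains one class absent from the previous ones, and the risk is estimated by inverting the triangular matrix of class priors. However, when this process continues for $K$ datasets, the inverse can grow exponentially in $K$. In this paper, we determine when this cost is unavoidable. We assume known priors, equal sample sizes, a balanced test distribution, a hypothesis class containing the Bayes classifier, and Massart noise of fixed level $\eta<1/2$. Suppose each new class makes up at least a fixed fraction $\gamma<1/2$ of its dataset, and let $r=\gamma/(1-\gamma)$. For the worst prior matrix and large samples, the minimax excess risk exceeds the supervised rate by a factor of order $1$ if $\eta<r^2$, of order $r^{-4K/3}$ if $\eta=r^2$, and of order $r^{-2K}$ if $\eta>r^2$. Our bounds match up to constants throughout the transition. Unbiased minimization of the zero-one risk is optimal above the threshold, but it can need exponentially many examples even without noise.

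## 1 Introduction

Positive and Unlabeled (PU) learning trains a classifier without labeled negative examples [2]. Li et al. [1] introduced PUAC, in which a further unlabeled dataset contains a third, augmented class. They rewrite the classification risk in terms of the three observed distributions, and prove an estimation error bound proportional to the rewriting coefficients.

Previous work mostly follows the same route. Unbiased risk estimators are available for augmented classes [3], multiple unlabeled datasets [4] and general label corruption [5], and their guarantees grow with the weights that invert the mixing. Forward correction [10] avoids the inverse by modeling the whole class posterior. Another line of work studies identifiability and consistency when the mixing is unknown [6]. Upper and lower bounds are known for binary PU learning [8, 9], including under the low-noise condition of Massart and Nédélec [7].

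However, an open environment need not stop at three classes. When datasets keep arriving, each with one new class, the rewriting coefficients can multiply from stage to stage. The results above do not determine whether every learner must pay this cost when the classes overlap only slightly.

For example, take four datasets, where each one after the first consists of $1/4$ of the new class and $3/4$ of the previous class. Consider two points at which the four class densities are

$$(0,\tfrac19,0,1)\qquad\text{and}\qquad(\tfrac1{27},0,\tfrac13,0).$$

The first belongs to class 4 and the second to class 3, each with probability $0.9$. Yet the densities of the datasets are $(0,\frac1{36},\frac1{12},\frac14)$ and $(\frac1{27},\frac1{36},\frac1{12},\frac14)$, so only the oldest dataset tells them apart. With more datasets this difference decays exponentially, while the noise stays below $1/9$.

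We prove that this example is extremal among triangular prior matrices. Below its limiting noise level, a learner based on pairwise comparisons attains the supervised rate for any number of classes. At or above that level, every learner pays an exponential factor in the worst case, and we determine the factor up to constants. To our knowledge, neither the threshold nor these rates were known.

The learner is assembled from known tools: tests between convex sets, which go back to Le Cam and Birgé (see [11]), the min-max selection rule of $\rho$-estimation [12], and offset symmetrization [13]. The main new ingredient is a separation inequality for triangular matrices (Lemma 5). Its role resembles that of the null space property in sparse recovery [14].

## 2 Preliminaries

In this section, we extend the PUAC setting to $K\ge3$ classes and recall risk rewriting.

### 2.1 Problem Setting

Fix $\gamma,\bar\eta\in(0,1/2)$ and put $r=\gamma/(1-\gamma)<1$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\bar\eta$ and may change from line to line. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_j$ for the coordinate vectors.

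**Data generation process.** Let $p(x)=(p_1(x),\dots,p_K(x))$ be the class-conditional densities with respect to a measure $\mu$ on $\mathcal X$. For each $t\le K$, the learner independently draws $n$ examples $X_{t1},\dots,X_{tn}$ from

$$P_t=\sum_{j\le t}\theta_{tj}\,p_j .$$

The total sample size is $N=Kn$. The matrix $\Theta=(\theta_{tj})$ belongs to $\mathcal T_K$, the set of lower triangular row-stochastic matrices with all diagonal entries at least $\gamma$. It is known to the learner, except in Section 5.2. For $K=3$, the datasets are the positive, unlabeled and augmented datasets of [1].

We give the classes equal weight at test time, so the risk of $f:\mathcal X\to\{1,\dots,K\}$ is

$$R(f)=\frac1K\sum_{j=1}^K\int_{\{f\ne j\}}p_j\,d\mu .$$

**Definition 1.** For $\eta\in[0,\bar\eta]$, let $\mathcal C_j=\{v\in[0,\infty)^K: v_j\ge(1-\eta)\|v\|\}$. The densities have *noise level $\eta$* with Bayes classifier $f^*$ if $p(x)\in\mathcal C_{f^*(x)}$ for almost every $x$.

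This is Massart's condition: the best label has posterior probability at least $1-\eta$. We assume that $f^*$ lies in a known class $\mathcal F$, taken to be countable to avoid measurability issues. The densities are otherwise arbitrary. Let $\Pi(2N)$ be the largest number of labelings that $\mathcal F$ induces on $2N$ points. Then $\Pi(2N)\le|\mathcal F|$, and $\log\Pi(2N)\le d\log(2NK^2)$ if $\mathcal F$ has Natarajan dimension $d$ [16].

### 2.2 Risk Rewrite

Let $\widehat P_t$ be the empirical distributions, $A=\Theta^{-1}$, and $\widehat p_j=\sum_tA_{jt}\widehat P_t$. The rows of $A$ sum to one, so rewriting the zero-one risk gives the unbiased estimator

$$\widehat R(f)=\frac1K\sum_j\widehat p_j(f\ne j)=1-\frac1N\sum_{t,i}A_{f(X_{ti}),\,t}. \tag{1}$$

We denote any minimizer over $\mathcal F$ by $\widehat f_{\rm ure}$. For $K=3$ this is the construction of [1] with the zero-one loss. (The coefficient $\alpha_a$ printed in [1, Theorem 2] lacks a factor $\theta_u^p$ in its first term. We use the exact inverse.)

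## 3 Learning by Pairwise Comparison

In this section, we replace the estimation of each risk by a direct comparison of two classifiers. Proofs are deferred to the Appendix.

### 3.1 Comparison Systems

**Definition 2.** A *comparison system with margin* $\kappa>0$ is a family of vectors $\psi^{jk}\in[-\frac12,\frac12]^K$, $j,k\le K$, such that $\psi^{kj}=-\psi^{jk}$ and

$$\sum_t(\Theta v)_t\left(\psi_t^{jk}-(\psi_t^{jk})^2\right)\ge\kappa\|v\|\qquad\text{for all }j\ne k,\ v\in\mathcal C_j. \tag{2}$$

An example from dataset $t$ casts a vote of size $\psi^{jk}_t$ for label $j$ against label $k$. The learner picks the classifier whose worst comparison is best:

$$S(f,f')=\sum_{t,i}\psi_t^{f(X_{ti}),\,f'(X_{ti})},\qquad \widehat f\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}S(f',f). \tag{3}$$

The extrema exist because $S$ takes finitely many values on each sample.

**Theorem 3.** Suppose the noise level is $\eta$, $f^*\in\mathcal F$, and the comparison system has margin $\kappa$. Then

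$$\mathbb E R(\widehat f)-R(f^*)\le\frac{8\log\Pi(2N)}{\kappa N}.$$

**Special case.** If $\psi^{jk}_t=\beta(A_{jt}-A_{kt})$ with $\beta>0$, then $S(f',f)=\beta N(\widehat R(f)-\widehat R(f'))$, and (3) returns $\widehat f_{\rm ure}$. A general system may choose its votes separately for each pair of labels.

### 3.2 Choosing the Votes

For nonnegative vectors $v,v'$, define

$$D(v,v')=\sum_t\frac{(\Theta(v-v'))_t^2}{(\Theta(v+v'))_t},\qquad 0/0=0 .$$

Let $D_*(\Theta)$ be the infimum of $D(v,v')$ over $j\ne k$, $v\in\mathcal C_j$ and $v'\in\mathcal C_k$ with $\|v\|+\|v'\|=1$.

**Proposition 4.** There is a comparison system with margin $D_*(\Theta)/4$.

The cone $\mathcal C_j$ is generated by the $K$ vectors $(1-\eta)e_j+\eta e_i$. Hence the votes for each pair of labels solve a convex program with $2K$ quadratic constraints. We make no claim about the computational cost of the search over $\mathcal F$ in (3).

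## 4 Theoretical Analysis

In this section, we first find the worst-case order of $D_*$ and then derive the minimax rate. Put $g=\eta-r^2$ and

$$\Lambda_K=\begin{cases}\min\{g^{-2},\ r^{-4K/3}\},&g<0,\\[2pt] \max\{r^{-4K/3},\ g\,r^{-2K}\},&g\ge0.\end{cases}$$

Let $\Theta^\circ\in\mathcal T_K$ be the *chain matrix*, with $\theta_{11}=1$ and with $\theta_{tt}=\gamma$, $\theta_{t,t-1}=1-\gamma$ for $t\ge2$.

**Lemma 5.** Let $K\ge3$ and $\eta\in[0,\bar\eta]$.

(a) Every $\Theta\in\mathcal T_K$ satisfies $D_*(\Theta)\ge c/\Lambda_K$.

(b) For $\Theta^\circ$, there are $v\in\mathcal C_K$ and $v'\in\mathcal C_{K-1}$ with $\|v\|+\|v'\|=1$, $\min\{\|v\|,\|v'\|\}\ge c$ and $D(v,v')\le C/\Lambda_K$.

The value $r^2$ arises as follows. If $\Theta(v-v')$ nearly vanishes, each large entry of $v-v'$ must be canceled by an earlier entry of opposite sign that is roughly $r$ times as large, or larger. Two cancellations return to the original sign. So neither $v$ nor $v'$ can put much more than a fraction $1-r^2$ of its mass on one class, unless the other one is noisier.

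Define the minimax excess risk

$$\mathcal E=\sup_{\Theta\in\mathcal T_K}\ \sup_{\mathcal X,\ |\mathcal F|\le2^d}\ \inf_{\widetilde f}\ \sup_p\ \left[\mathbb ER(\widetilde f)-R(f^*)\right].$$

The infimum is over all learners, including randomized ones and those with outputs outside $\mathcal F$. The last supremum is over densities with noise level $\eta$ and $f^*\in\mathcal F$.

**Theorem 6.** For all integers $K\ge3$ and $n,d\ge1$, and all $\eta\in[0,\bar\eta]$,

$$c\max_{3\le m\le K}\min\left\{\frac1m,\ \frac{\Lambda_m\,d}N\right\}\ \le\ \mathcal E\ \le\ C\,\frac{\Lambda_K\,d}{N}.$$

In particular, $\mathcal E\asymp\Lambda_Kd/N$ whenever $n\ge\Lambda_Kd$. For infinite $\mathcal F$, the upper bound holds with $\log\Pi(2N)$ in place of $d$.

The usual rate for $N$ labeled examples under Massart noise is $d/N$. Thus $\Lambda_K$ is the price of the missing labels, and it has three regimes.

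| Noise level | $\Lambda_K$ |
|---|---|
| $\eta\le r^2-r^{2K/3}$ | $(r^2-\eta)^{-2}$ |
| $\lvert\eta-r^2\rvert\le r^{2K/3}$ | $r^{-4K/3}$ |
| $\eta\ge r^2+r^{2K/3}$ | $(\eta-r^2)\,r^{-2K}$ |

The transition takes place in an exponentially narrow window. If $\gamma\ge\sqrt2-1$, then $r^2\ge1/2$ and every admissible noise level is below the threshold. The threshold also governs samples that are too small for the condition $n\ge\Lambda_Kd$.

**Corollary 7.** If $\eta<r^2$, then $\mathcal E\le C(r^2-\eta)^{-2}d/N$ for every $K$. If $\eta\ge r^2$ and $K\ge C\log(2+N/d)$, then

$$\mathcal E\ge\frac{c}{\log(2+N/d)}.$$

## 5 Comparison and Robustness

In this section, we compare (3) with unbiased risk minimization and then remove the need to know the priors.

### 5.1 Comparison with the Unbiased Risk Estimator

**Proposition 8.** (a) In the setting of Section 2.1, $\mathbb ER(\widehat f_{\rm ure})-R(f^*)\le Cr^{-2K}\log\Pi(2N)/N$.

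(b) Let $\Theta=\Theta^\circ$ and $\mathcal X=\{1,\dots,K\}$, let $p_j$ be the point mass at $j$, and let $\mathcal F$ contain all classifiers. This problem has no noise, yet

$$\Pr\{\widehat f_{\rm ure}(j)=j\}\le C\left(n^{-1/2}+\sqrt n\,r^{K-j}\right),\qquad \mathbb ER(\widehat f_{\rm ure})\ge1-\frac C{\sqrt n}-\frac{C\log(2n)}K .$$

On the same problem, (3) with the votes of Proposition 4 for $\eta=0$ has expected risk at most $C\log K/n$.

By (a) and Theorem 6, the method of [1] attains the minimax order for every fixed $\eta>r^2$ when $n\ge\Lambda_Kd$. By (b), it pays the same factor without noise: for $C\le n\le cr^{-2K}$, it misclassifies the labeled positive class with probability at least $1/2$. When $n=K\to\infty$, its risk tends to one while that of (3) tends to zero.

### 5.2 Unknown Class Priors

**Proposition 9.** Suppose $\eta\le\gamma^2$. There is $\beta>0$, depending only on $\gamma$, such that the votes

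$$\psi^{jk}=\beta\left[\left(\tfrac1\gamma-\tfrac35\right)e_j-e_k\right],\qquad j<k,$$

form a comparison system with margin $c$ for every $\Theta\in\mathcal T_K$ simultaneously. Hence, for $f^*\in\mathcal F$, expected excess risk at most $C\log\Pi(2N)/N$ is attainable without knowing $\Theta$.

Since $\gamma^2=(1-\gamma)^2r^2$, knowing the priors raises the tolerable noise by a factor of at most $(1-\gamma)^{-2}$.

## 6 Conclusion

We determined how far risk rewriting can be improved when augmented classes arrive one after another. For balanced test classes and a well-specified hypothesis class, its exponential cost is necessary in the worst case above the noise level $(\gamma/(1-\gamma))^2$, and it can be removed below that level. Our constants depend on $\gamma$ and $\bar\eta$, so the bounds are sharp in $K$, $\eta$, $n$ and $d$ but not as $\gamma\to0$. Open questions include the exact threshold for unknown priors and efficient implementations of (3) for specific models.

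## References

[1] Z. Li, L. Yang, Z. Ma, T. Sun, X. Xu and D. Zhang. Learning from positive and unlabeled data with augmented classes. arXiv:2207.13274, 2022.

[2] M. C. du Plessis, G. Niu and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.

[3] Y.-J. Zhang, P. Zhao, L. Ma and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. NeurIPS, 2020.

[4] Y. Tang, N. Lu, T. Zhang and M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. ACML, 2022.

[5] B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. JMLR 18, 2018.

[6] J. Katz-Samuels, G. Blanchard and C. Scott. Decontamination of mutual contamination models. JMLR 20, 2019.

[7] P. Massart and É. Nédélec. Risk bounds for statistical learning. Annals of Statistics 34, 2006.

[8] O. Coudray, C. Keribin, P. Massart and P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. JMLR 24, 2023.

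[9] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[10] G. Patrini, A. Rozza, A. K. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.

[11] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. Electronic Journal of Statistics 9, 2015.

[12] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae 207, 2017.

[13] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[14] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best k-term approximation. Journal of the AMS 22, 2009.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 29. Cambridge University Press, 2014.

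## Appendix

### A Proof of Theorem 3

Let $\rho(f)=\frac1K\int_{\{f\ne f^*\}}\|p(x)\|\,d\mu$, so that $R(f)-R(f^*)\le\rho(f)$. Put

$$Z=\sup_{f\in\mathcal F}\left[\kappa N\rho(f)-S(f^*,f)\right].$$

By antisymmetry, $S(f,f^*)\le Z$ for every $f$. The definition of $\widehat f$ then gives

$$\kappa N\rho(\widehat f)\le Z+S(f^*,\widehat f)\le Z+\max_{f'}S(f',f^*)\le2Z .$$

It remains to show that $\mathbb EZ\le4\log\Pi(2N)$.

For $a=(t,i)$, let $\xi_a=\psi_t^{f^*(X_a),f(X_a)}$ and $\phi_a=\xi_a-\xi_a^2/2$, both functions of $f$. Integrating (2) with $v=p(x)$ over $\{f\ne f^*\}$ gives $\sum_a\mathbb E(\xi_a-\xi_a^2)\ge\kappa N\rho(f)$. Therefore

$$Z\le\sup_f\sum_a\left[\mathbb E\xi_a-\mathbb E\xi_a^2-\xi_a\right]=\sup_f\sum_a\left[\mathbb E\phi_a-\phi_a-\tfrac12(\mathbb E\xi_a^2+\xi_a^2)\right].$$

Introduce an independent copy of the sample, marked by primes, and independent uniform signs $\sigma_a$. Jensen's inequality and the exchangeability of $X_a$ and $X'_a$ give $\mathbb EZ\le\mathbb E\sup_fV_f$, where

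$$V_f=\sum_a\left[\sigma_a(\phi_a'-\phi_a)-\tfrac12(\xi_a'^2+\xi_a^2)\right].$$

Since $|\phi_a|\le\frac54|\xi_a|$, we have $(\phi'_a-\phi_a)^2\le4(\xi_a'^2+\xi_a^2)$. The bound $\cosh x\le e^{x^2/2}$ now yields $\mathbb E_\sigma e^{V_f/4}\le1$. Given both samples, there are at most $\Pi(2N)$ distinct variables $V_f$. Hence $\mathbb E_\sigma\sup_fV_f\le4\log\Pi(2N)$. ∎

### B Proof of Proposition 4

Fix $j<k$. The pairs $(v,v')\in\mathcal C_j\times\mathcal C_k$ with $\|v\|+\|v'\|=1$ form a compact convex set. Write $y=\Theta(v-v')$ and $h=\Theta(v+v')$, and consider

$$\Phi(\psi;v,v')=\sum_t(y_t\psi_t-h_t\psi_t^2),\qquad\psi\in[-\tfrac12,\tfrac12]^K .$$

This function is concave in $\psi$ and linear in $(v,v')$. Since $|y_t|\le h_t$, its maximum over $\psi$ is attained at $\psi_t=y_t/(2h_t)$ and equals $D(v,v')/4$. By the minimax theorem, a single $\psi$ satisfies $\Phi\ge D_*(\Theta)/4$ for all pairs. Taking $v'=0$ gives (2) for $\psi^{jk}=\psi$, and taking $v=0$ gives (2) for $\psi^{kj}=-\psi$. The margin is positive by Lemma 5(a). ∎

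### C Proof of Lemma 5

**Part (a).** Let $v\in\mathcal C_j$ and $v'\in\mathcal C_k$, with $j\ne k$ and $\|v\|+\|v'\|=1$. Write

$$z=v-v',\quad w=\min(v,v'),\quad W=\|w\|,\quad y=\Theta z,\quad h=\Theta(v+v'),\quad M_t=\max_{i\le t}|z_i|,$$

where the minimum is entrywise and $M_0=0$. Since $v_i+v'_i=|z_i|+2w_i$,

$$\|z\|+2W=1,\qquad h_t\le M_t+2W. \tag{4}$$

The cone conditions give $z_j-z_k\ge1-2\eta$, so $\|z\|\ge1-2\bar\eta$ and $M_K\ge(1-2\bar\eta)/2$. As $\Theta$ is invertible, $D=D(v,v')$ is positive. As $\Lambda_K\ge1$, we may assume $D\le1$.

*Step 1: forward growth.* Row $t$ of $y=\Theta z$ gives $\gamma|z_t|\le|y_t|+(1-\gamma)M_{t-1}$. Hence $M_t\le r^{-1}M_{t-1}+|y_t|/\gamma$, and

$$r^tM_t\le\gamma^{-1}\sum_{i\le t}r^i|y_i| .$$

Let $B=\max_tr^tM_t$. From $y_i^2\le Dh_i$ and (4),

$$r^i|y_i|\le r^{i/2}\sqrt{DB}+r^i\sqrt{2DW}.$$

Summing gives $B\le C(\sqrt{DB}+\sqrt{DW})$, so $B\le C(D+\sqrt{DW})$. Since $B\ge r^KM_K\ge cr^K$,

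$$r^{2K}\le C(D^2+DW). \tag{5}$$

*Step 2: backward cancellation.* Let $z^+$ and $z^-$ be the positive and negative parts of $z$. We claim that

$$\max_iz_i^\pm\le(1-r^2)\|z^\pm\|+C\sqrt D+C\sqrt{W\sqrt D}. \tag{6}$$

By symmetry, it suffices to treat $z^+$, and we may assume $z^+\ne0$.

Let $i_0$ maximize $z_i$. Given $i_l$, consider the entries before $i_l$ whose sign is opposite to that of $z_{i_l}$. Let $i_{l+1}$ index one of largest magnitude, and stop if there is none. Put $a_l=|z_{i_l}|$ and $\varepsilon_l=2|y_{i_l}|$, and set both to zero beyond the end of the sequence.

Row $i_l$ gives $|y_{i_l}|\ge\gamma a_l-(1-\gamma)a_{l+1}$. Hence $a_{l+1}\ge ra_l-\varepsilon_l$ for every $l\ge0$, and

$$a_l\ge r^la_0-\sum_{l'<l}r^{l-1-l'}\varepsilon_{l'} .$$

The even terms are distinct entries of $z^+$ or are zero. So for every integer $L\ge1$,

$$\|z^+\|\ge\sum_{l<L}a_{2l}\ge\frac{1-r^{2L}}{1-r^2}\,a_0-\frac1{1-r}\sum_{l<2L}\varepsilon_l. \tag{7}$$

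By the greedy choice, entries up to position $i_l$ have magnitude at most $a_l$ if they share the sign of $z_{i_l}$, and at most $a_{l+1}$ otherwise. Thus $M_{i_l}\le a_l+a_{l+1}$. By (4), the values $h_{i_l}$ with $l<2L$ sum to at most $2+4LW$. The indices $i_l$ are distinct, so Cauchy–Schwarz gives

$$\sum_{l<2L}\varepsilon_l\le2\sqrt{D(2+4LW)} .$$

As $a_0\le1$, inequality (7) implies

$$a_0\le(1-r^2)\|z^+\|+r^{2L}+4\sqrt{D(2+4LW)} .$$

Take $L=\lceil D^{-1/2}\rceil$. Then $r^{2L}\le C/L\le C\sqrt D$ and $DL\le2\sqrt D$, which proves (6).

*Step 3: the noise condition.* By (4), the cone conditions and $j\ne k$,

$$(1-\eta)(\|z\|+2W)\le v_j+v'_k=z_j^++z_k^-+w_j+w_k\le z_j^++z_k^-+W .$$

Applying (6) to both signs yields

$$(1-2\eta)W\le g\|z\|+C\sqrt D+C\sqrt{W\sqrt D}.$$

Absorbing the last term by the arithmetic-geometric mean inequality, we obtain

$$\tfrac12(1-2\bar\eta)\,W\le g\|z\|+C\sqrt D. \tag{8}$$

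If $g<0$, then (8) gives both $D\ge cg^2$ and $W\le C\sqrt D$. The second bound and (5) give $r^{2K}\le CD^{3/2}$. Hence $D\ge c\max\{g^2,r^{4K/3}\}=c/\Lambda_K$.

If $g\ge0$, then $W\le C(g+\sqrt D)$, and (5) gives $r^{2K}\le C(D^{3/2}+gD)$. Hence $1/D\le C\max\{r^{-4K/3},gr^{-2K}\}=C\Lambda_K$.

**Part (b).** Put

$$s=r^{2K/3},\quad\lambda=\frac\eta{1-\eta},\quad\lambda_*=\frac{r^2}{1-r^2},\quad G=\lambda-\lambda_*=\frac g{(1-\eta)(1-r^2)},\quad u=\frac{(s-G)^+}{\lambda_*}.$$

Then $G$ has the sign of $g$, and $|g|\le|G|\le C|g|$.

If $u>1$, then $s>\lambda_*/2$ or $G<-\lambda_*/2$. In either case $\Lambda_K\le C$. The pair $v=e_K/2$, $v'=e_{K-1}/2$ has $D\le1$ and suffices.

If $u\le1$, let $\tau=r\max\{G,s\}=r(G+u\lambda_*)$ and define

$$v=e_K+(1-u)\sum_{\substack{2\le l<K\\ l\text{ even}}}r^le_{K-l}+\tau e_1,\qquad v'=re_{K-1}+(1-u)\sum_{\substack{3\le l<K\\ l\text{ odd}}}r^le_{K-l}+\tau e_1 .$$

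The entries of $v$ other than $v_K=1$ sum to at most $(1-u)\lambda_*+\tau\le\lambda$. The entries of $v'$ other than $v'_{K-1}=r$ sum to at most $r(1-u)\lambda_*+\tau=r\lambda$. So $v\in\mathcal C_K$, $v'\in\mathcal C_{K-1}$, and both norms lie in $[r,2]$.

Let $z^\circ_i=(-r)^{K-i}$, so that $v-v'=(1-u)z^\circ+u(e_K-re_{K-1})$. Since $\gamma=(1-\gamma)r$,

$$\Theta^\circ(v-v')=(1-u)(-r)^{K-1}e_1-u\gamma r\,e_{K-1}.$$

Entries $1$ and $K-1$ of $\Theta^\circ(v+v')$ are at least $2\tau$ and $\gamma r$, respectively. Therefore

$$D(v,v')\le\frac{r^{2K-2}}{2\tau}+\gamma ru^2\le C\left[\frac{s^3}{\max\{G,s\}}+\big((s-G)^+\big)^2\right].$$

The bracket equals $s^3/G$ if $G\ge s$, is at most $2s^2$ if $0\le G<s$, and is at most $C\max\{s^2,g^2\}$ if $G<0$. In each case it is at most $C/\Lambda_K$. Since $D$ is homogeneous of degree one, dividing both vectors by $\|v\|+\|v'\|$ completes the proof. ∎

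### D Proofs of Theorem 6 and Corollary 7

The upper bounds follow from Theorem 3, Proposition 4 and Lemma 5(a).

For the lower bound we use Assouad's method [15]. Fix $m$, and let $b=\lfloor K/m\rfloor\ge K/(2m)$. Let $\Theta$ be block diagonal, with $b$ copies of the $m\times m$ chain matrix followed by an identity block. Take $v,v'\in\mathbb R^m$ from Lemma 5(b), so that $0<D=D(v,v')\le C/\Lambda_m$. Let $v^{(i)},v'^{(i)}\in\mathbb R^K$ be their copies in block $i$, and put

$$q=\min\left\{\frac1d,\ \frac1{8nbD}\right\}.$$

The space $\mathcal X$ consists of points $x_{li},x'_{li}$ for $l\le d$ and $i\le b$, together with $o_1,\dots,o_K$, and carries the counting measure. For $\omega\in\{0,1\}^d$, set

$$\big(p(x_{li}),\,p(x'_{li})\big)=\begin{cases}(qv^{(i)},\ qv'^{(i)}),&\omega_l=0,\\ (qv'^{(i)},\ qv^{(i)}),&\omega_l=1.\end{cases}$$

The total mass that class $j$ receives in this way is at most $dq\le1$ and does not depend on $\omega$. Put its remaining mass on $o_j$. These densities have noise level $\eta$. Let $\mathcal F$ consist of their $2^d$ Bayes classifiers, each labeling $o_j$ by $j$.

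Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This quantity is subadditive over products, and total variation distance is at most $H$ [15]. Suppose $\omega$ and $\omega'$ differ only in bit $l$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, the laws of the whole sample satisfy $H^2\le2nbqD\le1/4$. Their total variation distance is thus at most $1/2$.

The Bayes labels at $x_{li}$ differ under $\omega$ and $\omega'$. For uniformly random $\omega$, every learner therefore misses the Bayes label at $x_{li}$ with probability at least $1/4$. Each miss adds at least $(1-2\eta)q\min\{\|v\|,\|v'\|\}/K\ge cq/K$ to the excess risk. Summing over $l$ and $i$,

$$\mathcal E\ge\frac{c\,dbq}K\ge c\min\left\{\frac1m,\ \frac{\Lambda_md}N\right\}.$$

When $n\ge\Lambda_Kd$, the choice $m=K$ matches the upper bound.

The first claim of Corollary 7 follows from $\Lambda_K\le g^{-2}$. For the second, take the least $m\ge3$ with $r^{-4m/3}\ge N/d$. Then $m\le C\log(2+N/d)\le K$, and $\Lambda_md/N\ge1$ because $g\ge0$. ∎

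### E Proof of Proposition 8

(a) The rows $A_j$ of $A$ satisfy $\theta_{jj}A_j=e_j-\sum_{i<j}\theta_{ji}A_i$. Hence $\|A_j\|\le\gamma^{-1}+r^{-1}\max_{i<j}\|A_i\|$, and so $\|A_j\|\le C_0r^{-K}$ for some $C_0=C_0(\gamma)\ge1$.

Take $\psi^{jk}=\beta(A_j-A_k)$ with $\beta=(1-2\bar\eta)r^{2K}/(8C_0^2)$. Its entries lie in $[-\frac12,\frac12]$. Since $(\Theta v)_t\le\|v\|$, for $v\in\mathcal C_j$ the left side of (2) is at least

$$\beta(v_j-v_k)-4C_0^2\beta^2r^{-2K}\|v\|\ge\tfrac12\beta(1-2\bar\eta)\|v\| .$$

Theorem 3 and the special case following it give the claim.

(b) The minimizer of (1) gives the point $j$ a label $i$ that maximizes $\widehat p_i(j)$. Let $j\le K-2$. This point occurs only in datasets $j$ and $j+1$, so solving $\Theta^\circ\widehat p=\widehat P$ gives

$$\widehat p_j(j)=\frac{\widehat P_j(j)}{\theta_{jj}}\le\frac1\gamma,\qquad\widehat p_i(j)=\left(-\frac1r\right)^{i-j-1}\frac{\zeta}{\gamma}\quad(i>j),$$

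where $\zeta=\widehat P_{j+1}(j)-(1-\gamma)\widehat p_j(j)$. The signs alternate, so one of $\widehat p_{K-1}(j)$ and $\widehat p_K(j)$ is at least $r^{-(K-j-2)}|\zeta|/\gamma$. A correct label therefore requires $|\zeta|\le r^{K-j-2}$.

The count $n\widehat P_{j+1}(j)$ is binomial with parameters $n$ and $1-\gamma$, is independent of $\widehat p_j(j)$, and has atoms of size at most $C/\sqrt n$. The requirement confines it to at most $1+2nr^{K-j-2}$ values. This proves the first bound, which is trivial for $j>K-2$ once $C\ge1/r$.

The second bound follows by averaging over $j$, because $\sum_{l\ge0}\min\{1,C\sqrt n\,r^l\}\le C\log(2n)$. The bound for (3) follows from $\Lambda_K\le r^{-4}$ at $\eta=0$ and $\log|\mathcal F|=K\log K$. ∎

### F Proof of Proposition 9

The cones grow with $\eta$, so we may take $\eta=\gamma^2$. Let $\lambda=\gamma^2/(1-\gamma^2)\le1/3$ and $\alpha=1/\gamma-3/5$, and fix $j<k$.

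If $v\in\mathcal C_j$, all other entries of $v$ are at most $\lambda v_j$. Hence $(\Theta v)_j\ge\gamma v_j$ and $(\Theta v)_k\le(1-\gamma+\gamma\lambda)v_j$, which gives

$$\alpha(\Theta v)_j-(\Theta v)_k\ge\gamma\left(\tfrac25-\lambda\right)v_j\ge\frac{\gamma v_j}{15}.$$

If $v\in\mathcal C_k$, then $(\Theta v)_k\ge\gamma v_k$, and $(\Theta v)_j\le\lambda v_k$ because $\theta_{jk}=0$. Since $\gamma/\lambda=1/\gamma-\gamma$,

$$(\Theta v)_k-\alpha(\Theta v)_j\ge\lambda\left(\tfrac35-\gamma\right)v_k\ge\frac{\lambda v_k}{10}.$$

In both cases the linear term of (2) is at least $c_1\beta\|v\|$ for some $c_1=c_1(\gamma)>0$, and the quadratic term is at most $\beta^2(1+\alpha^2)\|v\|$. A sufficiently small $\beta=\beta(\gamma)$ keeps the votes in $[-\frac12,\frac12]$ and gives margin $c_1\beta/2$. Theorem 3 completes the proof. ∎
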